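# Weak lower semicontinuity of exact augmented Lagrangians for variational problems with nonholonomic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolgopolik asked when the exact augmented Lagrangian of a variational problem with a nonholonomic constraint $F(u,\nabla u,x)=0$ is weakly sequentially lower semicontinuous. We answer this question in dimension $n\ge2$, for feasible problems whose integrand has a Lipschitz gradient and whose constraint function is $C^1$ and Lipschitz. In $W^{1,2}_0$ we give necessary and sufficient conditions. They force the constraint to be affine in the gradient and of constant rank, and for the divergence constraint they force an integrand $f(\nabla u)$ to be quadratic. In the space of functions with square integrable mixed derivatives, lower semicontinuity forces the constraint to be holonomic.

We then construct a different augmented Lagrangian, which is an integral functional. For affine constraints with closed range it is smooth and completely exact on the whole space, and it is weakly lower semicontinuous precisely when the objective is so on the level sets of the constraint. For nonlinear constraints with a Lipschitz derivative, its global minimizers yield solutions and multipliers, provided an error bound holds and some solution has a bounded multiplier.

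## 1 Introduction

An exact augmented Lagrangian is a function of the primal and dual variables whose unconstrained minimizers are the solutions of a constrained problem together with their multipliers. Such functions go back to Di Pillo and Grippo [6]. They were refined in [7] and carried over to semidefinite programming in [11], and related smooth reformulations in finite dimensions are studied in [14, 18]. Dolgopolik extended the theory to Hilbert spaces [8] and applied it to the calculus of variations [9].

The exactness theorems of [9] for first order PDE constraints treat linear equations. They assume either that the augmented Lagrangian attains its minimum or that it is weakly sequentially lower semicontinuous (weakly l.s.c. for short). The latter property is verified there only for holonomic constraints on an interval, and [9, Section 3.3] asks when it holds for nonholonomic ones. The usual theorems on quasiconvex integrals do not apply, since the augmented Lagrangian is nonlocal and contains products of weakly convergent sequences.

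We answer this question for feasible problems under the growth conditions (1) below.

- In $W^{1,2}_0$, for $n\ge2$ or for affine constraints, Theorem 1 characterizes weak lower semicontinuity by four conditions. In particular, the constraint must be affine in the gradient and must satisfy Murat's constant rank condition [16].
- For the divergence constraint on a Lipschitz domain, an integrand $f(\nabla u)$ must be quadratic (Corollary 1). Thus the property holds for the Stokes problem and fails for every non-quadratic integrand in our class, however convex.
- In the space $MW^{n,2}_0$ used in [9], with $n\ge2$, the property never holds for a constraint that depends on the gradient (Theorem 2).

The restriction on the integrand comes from the term that penalizes the Euler–Lagrange equation. In Section 4 we replace this term by a pointwise maximization. The resulting integral functional is weakly l.s.c. under the other three conditions (Theorem 3). For affine constraints with closed range it is smooth and completely exact (Theorem 5). Under an error bound and a bound on a multiplier, it also recovers global solutions for $C^{1,1}$ constraints that are nonlinear in the gradient (Theorem 4).

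Several ingredients are known. Lower semicontinuity under differential constraints of constant rank was characterized by Fonseca and Müller [10], and Guerra and Raiţă [13] showed that constant rank is necessary for the associated $L^p$ estimates. A quadratic penalty is used in [5] to extend strictly quasiconvex functions from symmetric matrices to all matrices. Our construction combines the sup-convolution of Lasry and Lions [15] with an independent flux variable, as in least-squares finite element methods [2].

Section 2 contains notation and auxiliary results. Section 3 proves the characterization, and Section 4 treats the new augmented Lagrangian.

## 2 Preliminaries

### 2.1 Exact augmented Lagrangians

Let $E\subset\mathbb R^n$ be a bounded open set. Write $z=(u,\xi)\in\mathbb R^d\times\mathbb R^{d\times n}=\mathbb R^N$ and $Ju=(u,\nabla u)$. We study the problem
$$
\min_{u\in X}\ \mathcal I(u)=\int_E f(Ju,x)\,dx\quad\text{subject to}\quad \mathcal F(u):=F(Ju,\cdot)=0 \tag{$\mathcal P$}
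$$
in one of two Hilbert spaces:

- $X=W^{1,2}_0(E;\mathbb R^d)$, with the norm $\|\nabla u\|_2$;
- $X=MW^{n,2}_0(E;\mathbb R^d)$, where $E$ is a box. This is the completion of $C_0^\infty$ in the norm $\|\partial_1\cdots\partial_nu\|_2$, which controls all mixed derivatives of lower order.

The two spaces coincide for $n=1$. Nonzero boundary values can be absorbed into $f$ and $F$. We often omit the argument $x$, and $\|\cdot\|$ denotes the norm of $X$ or of $L^2$.

Throughout, $f\colon\mathbb R^N\times E\to\mathbb R$ and $F\colon\mathbb R^N\times E\to\mathbb R^\ell$ are measurable in $x$ and $C^1$ in $z$. We assume that $f(0,\cdot)\in L^1$, that $\nabla f(0,\cdot)$ and $F(0,\cdot)$ belong to $L^2$, and that
$$
|\nabla f(z,x)-\nabla f(z',x)|\le K|z-z'|,\qquad |\nabla F(z,x)|\le K. \tag{1}
$$
Then $\nabla\mathcal I$ is Lipschitz, with some constant $K_1$. The map $\mathcal F\colon X\to H:=L^2(E;\mathbb R^\ell)$ is Lipschitz and has the Gâteaux derivative $A(u)=\nabla F(Ju)J$. A pair $(u,\lambda)$ is a *KKT point* if $\mathcal F(u)=0$ and $\nabla\mathcal I(u)+A(u)^*\lambda=0$.

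The exact augmented Lagrangian of [8, 9] is the following function on $X\times H$:
$$
\begin{aligned}
\mathscr L(u,\lambda,c)={}&\mathcal I(u)+\langle\lambda,\mathcal F(u)\rangle+\frac c2(1+\|\lambda\|^2)\|\mathcal F(u)\|^2\\
&+\frac12\big\|A(u)[\nabla\mathcal I(u)+A(u)^*\lambda]\big\|^2 .
\end{aligned}\tag{2}
$$

**Remark 1.** Formula (2) is the general definition from [9, Section 2.1]. The expanded formula in [9, Section 3.3] treats the derivative of the constraint as a multiplication operator on $\partial_1\cdots\partial_nu$. In general it is not one: for $n=1$ and $F=u$ it is a Volterra operator. We therefore work with (2).

### 2.2 Oscillations and affine functions

For a unit vector $\nu$ put $\omega_k(x)=\cos(k\langle\nu,x\rangle)$. If $X=W_0^{1,2}$, let $G_\nu$ be the identity on $L^2$. If $X=MW_0^{n,2}$ with $n\ge2$, we allow only coordinate vectors $\nu=e_i$ and put $G_\nu=\prod_{j\ne i}(-\partial_j^2)^{-1}$, with Dirichlet conditions. This operator is positive and injective. On each slice $\{x_i=t\}$ it acts by a bounded, strictly positive scalar kernel.

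**Lemma 1.** *For every $g=(g_0,g_1)\in L^2(E;\mathbb R^N)$,*
$$
JJ^*(\omega_kg)=\omega_k\big(0,\,G_\nu(g_1\nu)\otimes\nu\big)+o(1)\quad\text{in }L^2\text{ as }k\to\infty .
$$

The proof is in the appendix. Let $A=MJ$ with $M\in L^\infty$, and define the matrix $b(x)$ by $b(x)a=M(x)(0,a\otimes\nu)$. Lemma 1 gives, for $m\in H$,
$$
\begin{aligned}
JA^*(\omega_km)&=\omega_k\big(0,(G_\nu b^Tm)\otimes\nu\big)+o(1),\\
AA^*(\omega_km)&=\omega_k\,bG_\nu b^Tm+o(1).
\end{aligned}\tag{3}
$$

**Lemma 2.** *A function $\psi$ is affine in each of the following cases:*

1. *$\psi\in C^1(\mathbb R^d)$ and $|\nabla\psi|$ is constant;*
2. *$\psi$ is Lipschitz on $\mathbb R^{d\times n}$, and there is $\xi_0$ such that $\int_{\mathbb T^n}\psi(\xi_0+\nabla\phi)\,dy=\psi(\xi_0)$ for all trigonometric polynomials $\phi$ on the unit torus $\mathbb T^n$.*

*Proof.* Both facts are classical; for the first see [3].

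1. We may assume $|\nabla\psi|=1$. By Peano's theorem a complete gradient curve passes through any point $a$. Along it the 1-Lipschitz function $\psi$ grows at unit rate, so the curve is a line $a+tp$. Hence
$$t-|y-a-tp|\le\psi(y)-\psi(a)\le|y-a+tp|-t .$$
As $t\to\infty$, both bounds tend to $\langle p,y-a\rangle$.

2. The identity extends to all smooth periodic $\phi$. Given $\xi$, choose $\phi$ with $\nabla\phi=\xi-\xi_0$ on a small cube. Adding test functions supported in this cube shows that $\psi$ is quasiaffine at $\xi$. So $\psi$ is an affine combination of minors [4, Chapter 5], and being Lipschitz it is affine. ∎

We fix a countable set $\mathcal D\subset C_0^\infty(E;\mathbb R^d)$ such that $\{Ju(x):u\in\mathcal D\}$ is dense in $\mathbb R^N$ for every $x\in E$.

Finally, a bounded operator $\mathcal B\colon X\to H$ is a compact perturbation of an operator with closed range if and only if the essential spectrum of $\mathcal B^*\mathcal B$ misses some interval $(0,s_0)$. One direction follows from Weyl's theorem. For the other, let $\Pi$ be the spectral projection of $\mathcal B^*\mathcal B$ for $[s_0/2,\infty)$, and put $R=\mathcal B(\mathcal B^*\mathcal B)^{-1}\Pi$ and $\kappa_0=(2/s_0)^{1/2}$. Then
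$$
\mathcal B(I-\Pi)\text{ is compact},\quad \|\Pi h\|\le\kappa_0\|\mathcal Bh\|,\quad \mathcal B^*R=\Pi,\quad\|Rh\|\le\kappa_0\|\Pi h\|. \tag{4}
$$

## 3 Weak lower semicontinuity of the exact augmented Lagrangian

### 3.1 Necessary and sufficient conditions

**Theorem 1.** *Let $X=W^{1,2}_0$, let $(\mathcal P)$ have a feasible point, and suppose that $n\ge2$ or that $F$ is affine in $z$. Then $\mathscr L(\cdot,c)$ is weakly l.s.c. for some $c>0$ if and only if the following conditions are satisfied:*

1. *$F(u,\xi,x)=B(x)\xi+F_0(u,x)$ for a.e. $x$ and all $(u,\xi)$, where $B(x)$ is linear;*
2. *for all $u\in X$ and $w\in(\ker A(u))^\perp$, the function $\xi\mapsto\langle\nabla f(u(x),\xi,x),Jw(x)\rangle$ is affine for a.e. $x$;*
3. *the operator $\mathcal Bh=B\nabla h$ from $X$ to $H$ is a compact perturbation of an operator with closed range;*
4. *$\liminf\mathcal I(u_k)\ge\mathcal I(u)$ whenever $u_k\rightharpoonup u$ in $X$ and $\mathcal F(u_k)\to\mathcal F(u)$ in $H$.*

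*In this case $\mathscr L(\cdot,c)$ is weakly l.s.c. for all large $c$. Moreover, for a.e. $x$ the symbol $b(x,\nu)\colon a\mapsto B(x)(a\otimes\nu)$ has the same rank for all unit vectors $\nu$.*

**Theorem 2.** *Let $X=MW^{n,2}_0$ with $n\ge2$, and let $(\mathcal P)$ have a feasible point. If $\mathscr L(\cdot,c)$ is weakly l.s.c. for some $c>0$, then $F$ does not depend on $\xi$ for a.e. $x$.*

**Remark 2.** Condition 4 is the natural hypothesis of the direct method. It holds, for example, when $f\ge0$ is quasiconvex in $\xi$ [1]. Condition 2 is far more restrictive, as Corollary 1 will show. The assumption that $n\ge2$ or that $F$ is affine is used only to prove the necessity of condition 4.

### 3.2 The structure of the constraint

In this subsection $X$ is either of the two spaces.

**Lemma 3.** *If $\mathscr L(\cdot,c)$ is weakly l.s.c., then condition 1 holds.*

*Proof.* As $t\to\infty$, the functions $2t^{-2}\mathscr L(u,t\lambda,c)$ converge, uniformly for $u$ in bounded sets, to
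$$
c\|\lambda\|^2\|\mathcal F(u)\|^2+\|A(u)A(u)^*\lambda\|^2. \tag{5}
$$
So (5) is weakly l.s.c. in $u$. We perturb $u$ in a thin slab that carries $\lambda$. Such a perturbation has little effect on the first term.

Take $\nu=e_1$, $u,v\in C_0^\infty(E;\mathbb R^d)$ and $m\in L^\infty(E;\mathbb R^\ell)$. Put
$$z_v=(u,\nabla u+v\otimes e_1),\qquad A_v=\nabla F(z_v)J .$$
Let $b_v$ be the corresponding matrix in (3), and let $T_v=b_vG_\nu b_v^T$. This operator acts separately on each slice $E_t=E\cap\{x_1=t\}$.

Fix $\varepsilon\in(0,1)$ and an interval $\Delta$. Choose sawtooth functions $\zeta_j$ that vanish outside $\Delta$, tend to zero uniformly, satisfy $|\zeta_j'|\le1/\varepsilon$, and have $\zeta_j'=1$ on $\Delta\setminus\Delta_j$, where $|\Delta_j|=\varepsilon|\Delta|$. Then $u_j=u+\zeta_j(x_1)v\rightharpoonup u$ in $X$, and
$$
\limsup_j\|\mathcal F(u_j)-\mathcal F(u)\|\le C|\Delta|^{1/2}/\varepsilon .
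$$
Here and below $C$ does not depend on $\varepsilon$, $\Delta$, $j$ or $k$.

Let $\lambda=\omega_k|\Delta|^{-1/2}1_\Delta(x_1)m$ and $D_j=\nabla F(Ju_j)-\nabla F(z_v)$. Then
$$
\|A(u_j)A(u_j)^*\lambda-A_vA_v^*\lambda\|\le C\|D_j^T\lambda\|+\|D_jJA_v^*\lambda\| .
$$
The $D_j$ are uniformly bounded, and $D_j1_{\Delta\setminus\Delta_j}(x_1)\to0$ a.e. The function $|\lambda|$ is bounded by $C|\Delta|^{-1/2}1_\Delta(x_1)$. By (3), so is $|JA_v^*\lambda|$, up to a term that vanishes in $L^2$ as $k\to\infty$. Therefore the right-hand side is at most $C\sqrt\varepsilon$ when first $j\to\infty$ and then $k\to\infty$.

The lower semicontinuity of (5), combined with (3), now gives
$$
\frac1{|\Delta|}\int_\Delta\Big(\|T_0m\|^2_{L^2(E_t)}-\|T_vm\|^2_{L^2(E_t)}\Big)dt\le C\Big(\sqrt\varepsilon+\frac{|\Delta|^{1/2}}\varepsilon+\frac{|\Delta|}{\varepsilon^2}\Big).
$$
Shrinking $\Delta$ to a Lebesgue point and then letting $\varepsilon\to0$, we obtain
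$$
\|T_0m\|_{L^2(E_t)}\le\|T_vm\|_{L^2(E_t)}\quad\text{for a.e. }t. \tag{6}
$$

Apply (6) to the pair $u+(x_1-s)v$, $-v$ in place of $u$, $v$, with $s$ rational, and let $s\to t$. On $E_t$ the two fields involved converge to $z_v$ and $z_0$ respectively. Dominated convergence yields the reverse of (6).

Letting $m$ range over polynomials with rational coefficients, we get $T_0^2=T_v^2$ on $L^2(E_t)$ for a.e. $t$. Both operators are nonnegative, so $T_0=T_v$. It follows that
$$b_vb_v^T=b_0b_0^T\quad\text{a.e. in }E .$$
This is immediate when $G_\nu=I$. In the other case the strict positivity of the kernel gives $b_v(x)b_v(y)^T=b_0(x)b_0(y)^T$ for a.e. $(x,y)\in E_t\times E_t$, and we average both variables over small balls.

Now let $u,v$ range over $\mathcal D$. By continuity, for a.e. $x$, all $(u,\xi)$ and all $\mu\in\mathbb R^\ell$, the function $a\mapsto\langle\mu,F(u,\xi+a\otimes e_1,x)\rangle$ has a gradient of constant length. By Lemma 2 it is affine. The same holds for every $e_i$, so $F$ is a polynomial in $\xi$. Since $F$ is Lipschitz in $(u,\xi)$, it is affine in $\xi$, with a slope independent of $u$. ∎

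Suppose that condition 1 holds. Since $X$ embeds compactly in $L^2$, the operator $A(u)-\mathcal B$ is compact. If $h_k\rightharpoonup0$, then $\mathcal F(u+h_k)=\mathcal F(u)+\mathcal Bh_k+o(1)$. Also $A(u+h_k)\to A(u)$ in norm, because the coefficients $\nabla_uF_0(u+h_k)$ converge boundedly in measure. Put
$$
A=A(u),\qquad r=A[\nabla\mathcal I(u)+A^*\lambda],\qquad g_k=\nabla\mathcal I(u+h_k)-\nabla\mathcal I(u).
$$
Expanding the squares in (2), for $h_k\rightharpoonup0$ and $\mu_k\rightharpoonup0$ we find
$$
\begin{aligned}
&\mathscr L(u+h_k,\lambda+\mu_k,c)-\mathscr L(u,\lambda,c)\\
&\quad=\mathcal I(u+h_k)-\mathcal I(u)+\langle\mu_k,\mathcal Bh_k\rangle+\frac c2\big(1+\|\lambda\|^2+\|\mu_k\|^2\big)\|\mathcal Bh_k\|^2\\
&\qquad+\frac c2\|\mu_k\|^2\|\mathcal F(u)\|^2+\langle r,Ag_k\rangle+\frac12\|Ag_k+\mathcal B\mathcal B^*\mu_k\|^2+o(1).
\end{aligned}\tag{7}
$$
Here $\|g_k\|\le K_1\|h_k\|$ and $|\mathcal I(u+h_k)-\mathcal I(u)|\le\frac12K_1\|h_k\|^2+o(1)$.

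**Lemma 4.** *If $(\mathcal P)$ is feasible and $\mathscr L(\cdot,c)$ is weakly l.s.c., then condition 3 holds. Moreover, there is $s_0>0$ such that the spectrum of $T_\nu=b(\cdot,\nu)G_\nu b(\cdot,\nu)^T$ misses $(0,s_0)$ for every allowed $\nu$.*

*Proof.* Let $u$ be feasible, and let $s>0$ lie in the essential spectrum of $\mathcal B^*\mathcal B$. Choose unit vectors $v_k\rightharpoonup0$ with $(\mathcal B^*\mathcal B-s)v_k\to0$. For $t,\alpha>0$ insert $h_k=tv_k$ and $\mu_k=-t\alpha s^{-1}\mathcal Bv_k$ into (7), and divide by $t^2$. This gives
$$
0\le C_0-\alpha+\frac c2\alpha^2t^2+\frac{C_0\|r\|}t+s\Big(\alpha^2+\frac c2(1+\|\lambda\|^2)\Big),
$$
where $C_0$ depends only on $K_1$ and $\|A\|$.

Take $\alpha=C_0+3$, and then $t$ with $c\alpha^2t^2\le2$. The range of $AA^*$ is dense in that of $A$, so we can choose $\lambda$ with $C_0\|r\|\le t$. These choices do not depend on $s$, and the inequality gives $s\ge s_0>0$. This proves condition 3.

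Let $p$ be continuous and vanish outside $(0,s_0)$. The nonzero essential spectra of $\mathcal B^*\mathcal B$ and $\mathcal B\mathcal B^*$ coincide, so $p(\mathcal B\mathcal B^*)$ is compact. By (3) and polynomial approximation,
$$p(\mathcal B\mathcal B^*)(\omega_km)=\omega_k\,p(T_\nu)m+o(1).$$
Since $\omega_km\rightharpoonup0$, we conclude that $p(T_\nu)=0$. ∎

*Proof of Theorem 2.* Fix $\nu=e_i$ and write $b=b(\cdot,\nu)$. Since $G_\nu$ is positive and injective, $\ker T_\nu=\{m:b^Tm=0\}$. By Lemma 4,
$$
\langle G_\nu b^Tm,b^Tm\rangle\ge s_0\operatorname{dist}(m,\ker T_\nu)^2\ge s_0K^{-2}\|b^Tm\|^2 .
$$
Take $m=\cos(lx_j)m_0$ with $j\ne i$ and $m_0\in H$, and let $l\to\infty$. The left side tends to zero, because $G_\nu$ integrates in $x_j$. The right side tends to $\frac12s_0K^{-2}\|b^Tm_0\|^2$. Hence $b(\cdot,e_i)=0$ for every $i$, that is, $B=0$. ∎

### 3.3 The structure of the objective functional

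From now on $X=W^{1,2}_0$.

**Lemma 5.** *If $\mathscr L(\cdot,c)$ is weakly l.s.c., then condition 2 holds.*

*Proof.* Condition 1 holds by Lemma 3. For a trigonometric polynomial $\phi$ put
$$
\Theta_\phi(z,x)=\int_{\mathbb T^n}\nabla f(u,\xi+\nabla\phi(y),x)\,dy-\nabla f(u,\xi,x),\qquad
\beta_\phi(x)=\int_{\mathbb T^n}|B(x)\nabla\phi|^2dy .
$$

*Step 1: a pointwise inequality.* Fix $u\in X$. In (7) take $\mu_k=0$ and $h_k=\chi(x)\phi(kx)/k$, where $\chi\in C_0^\infty(E;[0,1])$. Periodic averaging gives
$$
0\le\int_E\Big[\chi^2\Big(C\|\nabla\phi\|^2+\frac c2\|\lambda\|^2\beta_\phi\Big)+\big\langle\Theta_{\chi(x)\phi}(Ju,x),JA^*r\big\rangle\Big]dx ,
$$
with $C$ independent of $\chi$, $\phi$ and $\lambda$. Let $\chi$ tend a.e. to the indicator of an arbitrary measurable set, and use both $\lambda$ and $-\lambda$. With $w_\lambda=A^*AA^*\lambda$ we obtain
$$
|\langle\Theta_\phi(Ju,x),Jw_\lambda(x)\rangle|\le(1+\|\nabla\phi\|^2)\,\eta(x)+\frac c2\|\lambda\|^2\beta_\phi(x)\quad\text{a.e.}, \tag{8}
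$$
where $\eta=C+K|JA^*A\nabla\mathcal I(u)|\in L^2(E)$.

*Step 2: directions normal to the constraint.* Fix unit vectors $\nu$ and $\mu$, and write $b=b(x,\nu)$. In (8) take $\lambda=j\,\omega_k1_S\,\mu$, where $|S|\le j^{-2}$, so that $\|\lambda\|\le1$. By (3),
$$Jw_\lambda=j\,\omega_k1_S\big(0,(b^Tbb^T\mu)\otimes\nu\big)+o(1).$$
Let $k\to\infty$, using $|\omega_k|\rightharpoonup2/\pi$. Then cover $E$ by such sets $S$ and let $j\to\infty$. This gives
$$\big\langle\Theta_\phi(Ju,x),\big(0,(b^Tbb^T\mu)\otimes\nu\big)\big\rangle=0\quad\text{a.e.}$$
Apply this to all $u\in\mathcal D$ and to countable dense sets of $\phi,\nu,\mu$. By continuity, for a.e. $x$ it holds for all $z$ in place of $Ju$ and for all $\phi,\nu,\mu$.

The matrices $b^Tbb^T$ and $b^T$ have the same range. So by Lemma 2, $\langle\nabla_\xi f(u,\xi,x),\Xi\rangle$ is affine in $\xi$ for every $\Xi$ in
$$V(x)=\operatorname{span}\{(b(x,\nu)^T\mu)\otimes\nu:\ \nu\in\mathbb R^n,\ \mu\in\mathbb R^\ell\}.$$
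By (1) its slope does not depend on $u$. Thus $f(u,\xi+\Xi)-f(u,\xi)$ is the sum of a function of $u$ and a linear function of $\xi$. Consequently $\nabla f(u,\xi+\Xi)-\nabla f(u,\xi)$ does not depend on $\xi$. It is then additive and continuous in $\Xi\in V(x)$, hence linear in $\Xi$.

*Step 3: all directions.* Fix $u$ and $\lambda$. Outside one null set, (8) holds for all $\phi$ and all integer multiples of $\lambda$. At such a point $x$, split each Fourier coefficient of $\phi$ at a frequency $\nu$ into its components in $\ker b(x,\nu)$ and in the range of $b(x,\nu)^T$. This gives $\phi=\phi_0+\phi_1$, where $\beta_{\phi_0}(x)=0$, and $\nabla\phi_1$ has values in $V(x)$ and mean zero.

By Step 2, $\Theta_\phi=\Theta_{\phi_0}$ at $x$. Apply (8) to $\phi_0$ and $j\lambda$, and let $j\to\infty$. We get $\langle\Theta_\phi(Ju,x),Jw_\lambda(x)\rangle=0$ for all $\phi$. Lemma 2 now gives condition 2 for $w=w_\lambda$. These vectors are dense in $(\ker A)^\perp$, and the condition passes to limits. ∎

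*Proof of Theorem 1.* Condition 2 implies that
$$Ag_k\rightharpoonup0\quad\text{whenever }h_k\rightharpoonup0. \tag{9}$$
Indeed, let $w\in(\ker A)^\perp$. Since $h_k\to0$ in $L^2$,
$$\langle g_k,w\rangle=\int_E\langle\nabla f(u,\nabla u+\nabla h_k)-\nabla f(u,\nabla u),Jw\rangle\,dx+o(1),$$
and the integral is a bounded linear functional of $\nabla h_k$.

*Sufficiency.* Let $h_k\rightharpoonup0$ and $\mu_k\rightharpoonup0$. Using (4), put
$$n_k=\Pi h_k,\qquad t_k=h_k-n_k,\qquad\rho_k=Ag_k+\mathcal B\mathcal B^*\mu_k .$$
Then $\mathcal Bt_k\to0$ and $A^*Rh_k=n_k+o(1)$. Therefore
$$
\langle\mu_k,\mathcal Bh_k\rangle=\langle\rho_k,Rh_k\rangle-\langle\nabla\mathcal I(u+h_k),n_k\rangle+o(1).
$$
We also have
$$
\mathcal I(u+h_k)-\langle\nabla\mathcal I(u+h_k),n_k\rangle\ge\mathcal I(u+t_k)-\tfrac12K_1\|n_k\|^2
$$
and $\langle\rho_k,Rh_k\rangle+\frac12\|\rho_k\|^2\ge-\frac12\kappa_0^2\|n_k\|^2$. By (9), the right side of (7) is at least
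$$
\mathcal I(u+t_k)-\mathcal I(u)+\tfrac12\big(c\kappa_0^{-2}-K_1-\kappa_0^2\big)\|n_k\|^2+o(1).
$$
By condition 4, its lower limit is nonnegative when $c\ge\kappa_0^2(K_1+\kappa_0^2)$.

*Necessity.* Conditions 1–3 follow from Lemmas 3–5. By Lemma 4 and continuity in $\nu$, for a.e. $x$ none of the matrices $b(x,\nu)b(x,\nu)^T$ with $|\nu|=1$ has an eigenvalue in $(0,s_0)$. So the rank is locally constant on the unit sphere. It is even in $\nu$, hence constant.

It remains to prove condition 4. Let $h_k\rightharpoonup0$ and $\mathcal Bh_k\to0$. Every subsequence has a further subsequence with $g_k\rightharpoonup g$, and $Ag=0$ by (9). For $\mu_k=-R(g_k-g)$ we then have $Ag_k+\mathcal B\mathcal B^*\mu_k\to0$. So (7) yields, for every $u\in X$,
$$
\liminf\big(\mathcal I(u+h_k)-\mathcal I(u)\big)\ge-C_1\|\mathcal F(u)\|^2\limsup\|h_k\|^2, \tag{10}
$$
where $C_1=\frac c2\kappa_0^2K_1^2$. This settles the case of feasible $u$. To treat the other points, fix a feasible point $u_0$.

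Suppose first that $F$ is affine in $z$. Let $w$ be the projection of $u_0-u$ onto $(\ker A)^\perp$, so that $u+w$ is feasible. The increments of $\mathcal I$ by $h_k$ at $u+w$ and at $u$ differ by
$$\int_0^1\langle\nabla\mathcal I(u+sw+h_k)-\nabla\mathcal I(u+sw),w\rangle\,ds .$$
This tends to zero by (9), so condition 4 follows from (10) at $u+w$.

Now suppose that $n\ge2$ and that $\lim\mathcal I(u+h_k)<\mathcal I(u)$. For $z\in L^2(E;\mathbb R^N)$ write
$$
q_z(p,x)=f(z(x)+p,x)-f(z(x),x)-\langle\nabla f(z(x),x),p\rangle , \tag{11}
$$
and let $q=q_{Ju}$. Along a subsequence, $q(Jh_k)\,dx$ and $|\nabla h_k|^2dx$ converge weakly-$*$ to measures $\rho$ and $\gamma$ on $\overline E$. They satisfy $|\rho|\le\frac K2\gamma$ and $\rho(\overline E)<0$. By the Besicovitch differentiation theorem there are $x_0$ and $\delta>0$ such that
$$\rho(U)\le-2\delta\gamma(U)<0$$
for all small open balls $U$ centred at $x_0$.

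Since $n\ge2$, functions vanishing near $x_0$ are dense in $X$. Hence there is $u'\in X$ that equals $u$ on one of these balls $U$ and is so close to $u_0$ that $C_1\|\mathcal F(u')\|^2<\delta$.

Let $\chi\in C_0^\infty(U;[0,1])$. Then $\mathcal B(\chi h_k)\to0$ and $\limsup\|\chi h_k\|^2\le\gamma(U)$. Moreover, $J(\chi h_k)=\chi Jh_k+o(1)$ in $L^2$, and
$$|q(\chi p)-\chi q(p)|\le2K(1-\chi)1_{\operatorname{supp}\chi}|p|^2 .$$
If $\chi$ is close enough to $1_U$ in $L^1(\gamma)$, it follows that
$$
\limsup\big(\mathcal I(u'+\chi h_k)-\mathcal I(u')\big)\le\int\chi\,d\rho+2K\int_U(1-\chi)\,d\gamma\le-\delta\gamma(U).
$$
This contradicts (10) at $u'$. ∎

### 3.4 The divergence constraint

**Corollary 1.** *Let $E$ be a bounded connected Lipschitz domain, $d=n\ge2$, $F=\operatorname{tr}\xi$ and $f=f_1(\xi)+f_0(u,x)$. Then $\mathscr L(\cdot,c)$ is weakly l.s.c. for some $c>0$ if and only if $f_1$ is a polynomial of degree at most two whose quadratic part $Q$ satisfies $Q(a\otimes\nu)\ge0$ for all $a\perp\nu$.*

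*Proof.* The divergence maps $X$ onto the functions with mean zero [12, Chapter I], so conditions 1 and 3 hold. Condition 2 is clear when $f_1$ is quadratic.

Conversely, assume condition 2. Let $V$ be the space of matrices $\Xi$ for which $\langle\nabla f_1(\cdot),\Xi\rangle$ is affine, and let $\Theta\perp V$. Then $\langle\Theta,\nabla w\rangle=0$ a.e. for all $w\in(\ker\operatorname{div})^\perp$. Multiplying by each coordinate and integrating by parts gives $\Theta^T\int_Ew\,dx=0$. Divergence-free fields in $X$ have mean zero, so $\int_Ew\,dx$ takes all values in $\mathbb R^n$. Hence $\Theta=0$, and $f_1$ is quadratic.

For quadratic $f_1$, condition 4 says that $\liminf\int_EQ(\nabla h_k)\,dx\ge0$ whenever $h_k\rightharpoonup0$ and $\operatorname{div}h_k\to0$. Localized plane waves show that the inequality on $Q$ is necessary. For sufficiency, extend $h_k$ by zero and apply Plancherel's theorem. The component of $\widehat h_k$ parallel to the frequency contributes a gradient of norm $\|\operatorname{div}h_k\|\to0$, and the orthogonal component gives a nonnegative integral. ∎

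## 4 An exact augmented Lagrangian for non-quadratic problems

We now remove condition 2. Let
$$\Sigma=(JX)^\perp=\{(\operatorname{div}Z,Z):\ Z\in L^2,\ \operatorname{div}Z\in L^2\}\subset L^2(E;\mathbb R^N).$$
For feasible $u$, the pair $(u,\lambda)$ is a KKT point exactly when $\sigma=\nabla f(Ju)+\nabla F(Ju)^T\lambda$ belongs to $\Sigma$. We then call $(u,\lambda,\sigma)$ a *KKT triplet*.

Fix $\theta>K/2$ and $c>0$. Define
$$
\Phi(z,\lambda,\sigma,x)=\max_{y\in\mathbb R^N}\Big\{f(z+y,x)+\langle\lambda,F(z+y,x)\rangle-\langle\sigma,y\rangle-\theta|y|^2\Big\} \tag{12}
$$
and, on $X\times H\times\Sigma$,
$$
\mathscr M(u,\lambda,\sigma)=\int_E\Big(\Phi(Ju,\lambda,\sigma,x)+\frac c2|F(Ju,x)|^2\Big)dx .
$$
By (1), $\mathscr M$ is finite. The integral of the maximum equals the supremum of the corresponding integrals over $y\in L^2(E;\mathbb R^N)$ [17, Theorem 14.60].

Linearizing $f$ and $F$ in (12) would give the Lagrangian plus a squared residual, as in [6]. Without the linearization, $\Phi$ is a supremum of translates of the Lagrangian, and this is what preserves lower semicontinuity.

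### 4.1 Lower semicontinuity

**Theorem 3.** *Under conditions 1, 3 and 4 of Theorem 1, $\mathscr M$ is weakly l.s.c. for all $c\ge2\theta\kappa_0^2$.*

*Proof.* We first extend condition 4 to arbitrary fields. We claim that if $z\in L^2(E;\mathbb R^N)$, $t_k\rightharpoonup0$ and $\mathcal Bt_k\to0$, then
$$
\liminf\int_Ef(z+Jt_k)\,dx\ge\int_Ef(z)\,dx . \tag{13}
$$
Pass to a subsequence that realizes the lower limit and along which $Jt_k$ generates a Young measure $\{\gamma_x\}$. Its second moment is integrable (see [10, Section 2]). For $v\in X$, (1) and (11) give
$$|q_z(p)-q_{Jv}(p)|\le K\min\{|p|^2,\ 2|z-Jv|\,|p|\}.$$
At $p=Jt_k$ the right side is equi-integrable. Condition 4 at $v$ therefore implies
$$
\lim\int_Eq_z(Jt_k)\,dx\ge-K\int_E\int\min\{|p|^2,\ 2|z-Jv|\,|p|\}\,d\gamma_x(p)\,dx .
$$
We can make $Jv$ converge to $z$ in measure. To do so, approximate $z$ by a continuous field, take affine functions with the prescribed values and gradients at the centres of small cubes, and cut them off near the faces. Dominated convergence proves (13).

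Now let $(u+h_k,\lambda_k,\sigma_k)\rightharpoonup(u,\lambda,\sigma)$, and put $n_k=\Pi h_k$ and $t_k=h_k-n_k$. Fix $y\in L^2$, write $z=Ju+y$, and test the maximum with $y-Jn_k$. Since $\sigma_k\perp Jn_k$,
$$
\begin{aligned}
\mathscr M(u+h_k,\lambda_k,\sigma_k)\ge{}&\int_Ef(z+Jt_k)\,dx+\langle\lambda_k,F(z+Jt_k)\rangle-\langle\sigma_k,y\rangle\\
&-\theta\|y-Jn_k\|^2+\frac c2\|\mathcal F(u+h_k)\|^2 .
\end{aligned}
$$
The first term is controlled by (13). Since $\mathcal Bt_k\to0$, we have $F(z+Jt_k)\to F(z)$ strongly, so the next two terms converge. The last two terms equal
$$
-\theta\|y\|^2+\frac c2\|\mathcal F(u)\|^2+\Big(\frac c2\|\mathcal Bh_k\|^2-\theta\|n_k\|^2\Big)+o(1),
$$
and the bracket is nonnegative by (4). It remains to take the lower limit and then the supremum over $y$. ∎

### 4.2 Nonlinear constraints

**Theorem 4.** *Suppose that:*

1. *there is $\kappa>0$ such that every $u\in X$ admits a feasible $\widehat u$ with $\|J(u-\widehat u)\|\le\kappa\|\mathcal F(u)\|$;*
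2. *$\nabla F(\cdot,x)$ is $K'$-Lipschitz for a.e. $x$;*
3. *some global solution of $(\mathcal P)$ has a Lagrange multiplier with $\|\lambda\|_\infty\le\Lambda$.*

*If $2\theta>K+K'\Lambda$ and $c>2\theta\kappa^2$, then:*

1. *the minimum of $\mathscr M$ equals the optimal value $\mathcal I_*$ of $(\mathcal P)$;*
2. *every global minimizer of $\mathscr M$ is a KKT triplet in which $u$ is a global solution;*
3. *every such triplet with $\|\lambda\|_\infty\le\Lambda$ is a global minimizer of $\mathscr M$.*

*Proof.* Test the maximum with $y=J(\widehat u-u)$. The terms containing $\lambda$ and $\sigma$ integrate to zero, so
$$
\mathscr M(u,\lambda,\sigma)\ge\mathcal I(\widehat u)+\Big(\frac c2-\theta\kappa^2\Big)\|\mathcal F(u)\|^2\ge\mathcal I_* . \tag{14}
$$
At a KKT triplet with $\|\lambda\|_\infty\le\Lambda$, the function maximized in (12) is concave and is stationary at $y=0$. Hence $\mathscr M=\mathcal I(u)$ there. This proves statements 1 and 3.

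If $\mathscr M(u,\lambda,\sigma)=\mathcal I_*$, then (14) shows that $u$ is feasible and optimal. The inequality $\Phi\ge f(Ju)$, obtained from $y=0$, must then be an equality a.e. So $y=0$ is a maximizer in (12), which gives $\sigma=\nabla f(Ju)+\nabla F(Ju)^T\lambda$. ∎

**Remark 3.** By the contraction principle, the first assumption holds whenever $\mathcal F$ is the sum of a surjective linear operator and a map with a sufficiently small Lipschitz constant. Fréchet differentiability of $\mathcal F$ is not needed. For constraints that are nonlinear in $\xi$ we claim neither smoothness nor weak lower semicontinuity of $\mathscr M$. Non-Lipschitz constraint functions, such as $\det\xi-1$, fall outside (1).

### 4.3 Affine constraints

For the linear PDE constraints treated in [9] the result is complete.

**Theorem 5.** *Let $F(z,x)=M(x)z+D(x)$, let $(\mathcal P)$ be feasible, and let $A=MJ$ have closed range. Choose $\kappa>0$ such that $\|Jw\|\le\kappa\|Aw\|$ whenever $Jw\perp J\ker A$. Then for $\theta>K/2$ and $c>2\theta\kappa^2$:*

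1. *$\mathscr M$ has a Lipschitz gradient, and its stationary points are exactly the KKT triplets;*
2. *the infimum of $\mathscr M$ equals the optimal value of $(\mathcal P)$;*
3. *the local (global) minimizers of $\mathscr M$ are exactly the KKT triplets in which $u$ is a local (global) solution;*
4. *$\mathscr M$ is weakly l.s.c. if and only if $\mathcal I$ is weakly l.s.c. on every level set of $\mathcal F$;*
5. *if $\mathcal I$ is coercive on the feasible set, then the sublevel sets of $\mathscr M$ in $X\times\operatorname{ran}A\times\Sigma$ are bounded.*

*Proof.* Write $\tau=\sigma-M^T\lambda$.

*Statement 1.* The maximizer in (12) is the unique solution of
$$\nabla f(z+y)-\tau=2\theta y,\tag{15}$$
and it is Lipschitz in $(z,\tau)$, uniformly in $x$. The derivatives of $\Phi$ in $z$, $\lambda$ and $\sigma$ are $\sigma+2\theta y$, $F(z+y)$ and $-y$. So $\mathscr M$ has a Lipschitz gradient.

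Stationarity in $\sigma$ means that $y=Jw$ for some $w\in X$. Stationarity in $\lambda$ then means that $\mathcal F(u)=-Aw$. Stationarity in $u$ becomes
$$2\theta\langle Jw,Jv\rangle=c\langle Aw,Av\rangle\quad\text{for all }v\in X .$$
Thus $Jw\perp J\ker A$, and the choice $v=w$ gives $2\theta\|Jw\|^2\ge c\kappa^{-2}\|Jw\|^2$. Hence $w=0$, and the point is a KKT triplet by (15). Conversely, at a KKT triplet $y=0$, so the gradient vanishes and $\mathscr M=\mathcal I(u)$.

*Statements 2 and 3.* Inequality (14) holds with $\widehat u$ the feasible point nearest to $u$ in the norm $\|J\cdot\|$. This point depends continuously on $u$. So a KKT triplet with $u$ locally (globally) optimal is a local (global) minimizer of $\mathscr M$.

For the converse, note that $(\lambda,\sigma)\mapsto\tau$ maps $H\times\Sigma$ onto $(J\ker A)^\perp$. Indeed, if $\tau\perp J\ker A$, then $J^*\tau=-A^*\lambda$ for some $\lambda$ by the closed range theorem, and $\tau+M^T\lambda\in\Sigma$. This map therefore has a bounded right inverse.

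Let $P$ be the orthogonal projection onto $J\ker A$. Given $v\in X$, define $w\in\ker A$ and choose $(\lambda,\sigma)$ by
$$2\theta Jw=P\nabla f(Jv),\qquad\tau=(I-P)\nabla f(Jv).$$
Then $y=Jw$ solves (15) for $z=J(v-w)$, and hence
$$
\mathscr M(v-w,\lambda,\sigma)+\theta\|Jw\|^2=\mathcal I(v)+\langle\lambda,\mathcal F(v)\rangle+\frac c2\|\mathcal F(v)\|^2 . \tag{16}
$$
For feasible $v$ this gives $\mathscr M(v-w,\lambda,\sigma)\le\mathcal I(v)$. Together with (14), it proves statement 2.

A local minimizer $(u_*,\lambda_*,\sigma_*)$ of $\mathscr M$ is a KKT triplet by statement 1. As feasible $v$ tends to $u_*$, the right inverse allows us to choose the triplet in (16) so that it tends to $(u_*,\lambda_*,\sigma_*)$. Hence $\mathcal I(v)\ge\mathcal I(u_*)$ for feasible $v$ near $u_*$. For a global minimizer, use statement 2.

*Statement 4.* Since $A$ has closed range, lower semicontinuity on the level sets of $\mathcal F$ is equivalent to condition 4. If it holds, repeat the proof of Theorem 3 with $J\Pi h=(I-P)Jh$. Then $t_k\in\ker A$, so $\mathcal Bt_k\to0$, and $\|n_k\|\le\kappa\|\mathcal Bh_k\|+o(1)$. These are the only properties from (4) that the proof uses.

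Conversely, let $\mathscr M$ be weakly l.s.c., and let $v_k\rightharpoonup v$ with $v_k-v\in\ker A$. The corresponding $(w_k,\lambda_k,\sigma_k)$ in (16) can be chosen bounded. Pass to a subsequence that realizes $\liminf\mathcal I(v_k)$ and along which they converge weakly to some $(w,\lambda,\sigma)$. By (16),
$$
\liminf\mathcal I(v_k)+\langle\lambda,\mathcal F(v)\rangle+\frac c2\|\mathcal F(v)\|^2\ge\mathscr M(v-w,\lambda,\sigma)+\theta\|Jw\|^2 .
$$
Testing the maximum on the right with $y=Jw$ gives $\liminf\mathcal I(v_k)\ge\mathcal I(v)$.

*Statement 5.* On a sublevel set, (14) bounds $\widehat u$ and $\mathcal F(u)$, and hence $u$. For $\lambda\in\operatorname{ran}A$ we have $\|\lambda\|\le C\|A^*\lambda\|=C\|J^*\tau\|$. Testing the maximum with $y=-\tau/(K+2\theta)$ gives
$$\mathscr M\ge\frac{\|\tau\|^2}{2(K+2\theta)}-C(1+\|\tau\|).$$
So $\tau$, $\lambda$ and $\sigma$ are bounded. ∎

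**Remark 4.** The closed range assumption cannot be dropped for any augmented Lagrangian whose minimizers are KKT points. If it fails, take a feasible $u_0$ and $g\in(\ker A)^\perp\setminus\operatorname{ran}A^*$. For $\mathcal I(u)=\frac12\|u-u_0-g\|^2$ the solution is $u_0$, and it has no Lagrange multiplier.

**Remark 5.** In the setting of Corollary 1, let $f\ge0$ be quasiconvex in $\xi$ and let $\mathcal I$ be coercive. With parameters as in Theorem 5 and multipliers of mean zero, $\mathscr M$ is smooth, coercive, weakly l.s.c. and completely exact. For the same problem, $\mathscr L(\cdot,c)$ fails to be weakly l.s.c. for every $c$ unless $f_1$ is quadratic.

## Appendix. The proof of Lemma 1

Both sides of the asserted relation are bounded linear functions of $g$, uniformly in $k$. So we may assume that $g\in C_0^\infty$. Put
$$p=G_\nu(g_1\nu),\qquad w_k=k^{-1}\sin(k\langle\nu,x\rangle)\,p .$$
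Then $w_k\in X$. In the mixed space this holds because $p$ is smooth on the closed box and vanishes on its boundary. Moreover, $Jw_k=\omega_k(0,p\otimes\nu)+O(1/k)$. It therefore suffices to show that
$$
\langle w_k,v\rangle_X-\int_E\omega_k\langle g,Jv\rangle\,dx=O(1/k)\|v\|_X\quad\text{for all }v\in C_0^\infty . \tag{17}
$$

Let $X=W^{1,2}_0$. Up to $O(1/k)\|v\|_X$, the left side of (17) equals
$$\int_E\omega_k\big(\langle p\otimes\nu-g_1,\nabla v\rangle-\langle g_0,v\rangle\big)\,dx .$$
Since $(p\otimes\nu-g_1)\nu=0$, integration by parts produces no derivative of $\omega_k$. It turns this expression into $\int_E\omega_k\langle\widetilde g,v\rangle\,dx$ with a fixed $\widetilde g\in C_0^\infty$. Integrating $\omega_k$ once in the direction $\nu$ gives (17).

Let $X=MW^{n,2}_0$ and $\nu=e_i$. Integrating by parts in the variables $x_j$, $j\ne i$, and using the definition of $G_\nu$, we get
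$$\langle w_k,v\rangle_X=\int_E\omega_k\langle g_1e_i,\partial_iv\rangle\,dx+O(1/k)\|v\|_X .$$
The remaining terms in (17) contain $v$ or $\partial_jv$ with $j\ne i$. One integration by parts in $x_i$ shows that they are $O(1/k)\|v\|_X$, because the norm of $X$ controls $\partial_iv$ and $\partial_i\partial_jv$. ∎
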